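# One invariant shows that dot product clustering recovers hidden tree structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Gray, Modell, Rubin-Delanchy and Whiteley showed that merging clusters by largest average dot product recovers a latent dendrogram. Their guarantee has two parts: merge distortion is at most the error in the input affinities, and this error vanishes in high dimension. We give short, self-contained proofs of both. The first follows from a single invariant, checked on three points at a time. The second follows from classical moment inequalities and, for principal component scores, one matrix identity. The shorter arguments also give better rates. In particular, the rate after PCA improves with the number of finite moments, which answers a question left open by those authors.

## 1 Introduction

Agglomerative clustering builds a tree by repeatedly merging the two most similar clusters. Gray et al. [7] introduced a graphical model under which this procedure, with dot products as similarities, estimates the tree that generated the data. Their Theorem 1 is the deterministic recovery guarantee, and their Theorem 2 supplies statistical rates. This paper reproves both without using any lemma of [7].

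The original proof of Theorem 1 first derives a closed formula for the linkage and shows that the output heights are monotone. It then obtains one inequality from the connectivity of two auxiliary graphs, and the other from a case analysis of the last merge above a threshold. All of these steps can be replaced by one observation: *two clusters that the algorithm merges have the same true affinity to every other cluster*. Each update therefore averages two estimates of the same number, and the error cannot grow (section 3.1).

The original proof of Theorem 2 treats principal component scores by importing a concentration theorem from [12]. We instead compare the truncated Gram matrix directly with its target, so no eigenvectors need to be aligned. This reduces the bound with PCA to the bound without it (section 3.2).

**Related work.** The model, the algorithm, lemma 1 and the statement of theorem 1 are due to [7]. Recovery from errors below half the shortest branch length is a classical theme in phylogenetics. It goes back to Atteson [1], and Gascuel and McKenzie [5] studied it for UPGMA and other hierarchical methods; see also [6]. Closest to our setting are Gronau and Moran [8]. They agglomerate using depths of common ancestors, and obtain optimal robustness by showing that the output refines the Buneman tree. These robustness guarantees concern the shape of the tree.

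Induction over merges, and the fact that averaging does not increase a uniform error, are familiar from that literature. With zero error, our induction is essentially the textbook proof that UPGMA is exact on ultrametrics, reviewed in [10]. What we contribute is an invariant that gives the sharp bound on heights directly, without first recovering the shape.

Controlling a low-rank perturbation by its largest absolute row sum, and bounding that sum entrywise, follows Fan, Wang and Zhong [4]. Splitting the error along the signal subspace and its complement is also standard; see [2]. Those works bound eigenvectors. We need only the truncated matrix, for which lemma 2 gives a direct proof.

## 2 Model and algorithm

### 2.1 Statistical model, tree and dendrogram

We recall the setting of [7]. Let $\mathcal T=(\mathcal V,\mathcal E)$ be a rooted tree. Write $\mathrm{Pa}_v$ for the parent of $v$, and $u\wedge v$ for the most recent common ancestor of $u$ and $v$. Each vertex counts as its own ancestor. The data are

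$$\mathbf Y_i=\mathbf X(Z_i)+\mathbf S(Z_i)\mathbf E_i\in\mathbb R^p,\qquad i\in[n]=\{1,\dots,n\}.$$

The $p\times p$ matrices $\mathbf S(v)$ are deterministic, and the following three families are mutually independent:

- i.i.d. labels $Z_i$, whose law has finite support $\mathcal Z\subseteq\mathcal V$;
- square-integrable vectors $\mathbf X(v)=(X_1(v),\dots,X_p(v))$, $v\in\mathcal V$;
- noise vectors $\mathbf E_i$, whose entries $\mathbf E_{ik}$ are all i.i.d. with mean zero and variance one.

The tree enters through two assumptions.

**A1.** For each $k$, the law of $(X_k(v))_{v\in\mathcal V}$ factorises into the law at the root and the conditional laws of $X_k(v)$ given $X_k(\mathrm{Pa}_v)$.

**A2.** For each $k$ and each non-root $v$, $\mathbb E[X_k(v)\mid X_k(\mathrm{Pa}_v)]=X_k(\mathrm{Pa}_v)$.

The *affinity* and *height* functions are

$$\alpha(u,v)=p^{-1}\mathbb E\langle\mathbf X(u),\mathbf X(v)\rangle,\qquad h(v)=\alpha(v,v).$$

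By A2 and Jensen's inequality, $h(v)\ge h(\mathrm{Pa}_v)$. The pair $(\mathcal T,h)$ is the dendrogram to be recovered.

### 2.2 Algorithm

For $1\le r\le\min(n,p)$, let the columns of $\mathbf V$ be $r$ leading orthonormal eigenvectors of $\sum_i\mathbf Y_i\mathbf Y_i^\top$. The two estimates of $\alpha(Z_i,Z_j)$ are

$$\hat\alpha_{\rm data}(i,j)=p^{-1}\langle\mathbf Y_i,\mathbf Y_j\rangle,\qquad \hat\alpha_{\rm pca}(i,j)=p^{-1}\langle\mathbf V^\top\mathbf Y_i,\mathbf V^\top\mathbf Y_j\rangle .$$

**Algorithm 1** ([7]). Given symmetric affinities $\hat\alpha(i,j)$, start from the clusters $\{1\},\dots,\{n\}$. Repeat until one cluster remains:

1. Choose distinct current clusters $u,v$ maximising $\hat\alpha(u,v)$, breaking ties arbitrarily.
2. Replace them by their parent $w=u\cup v$, of height $\hat h(w)=\hat\alpha(u,v)$.
3. For every other current cluster $x$, set
$$\hat\alpha(w,x)=\hat\alpha(x,w)=\frac{|u|}{|w|}\hat\alpha(u,x)+\frac{|v|}{|w|}\hat\alpha(v,x).$$

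The heights assigned to leaves in [7] play no part in the theorems.

## 3 Performance analysis

### 3.1 Merging never increases the affinity error

The true *merge height* is $m(u,v)=h(u\wedge v)$. For $i\ne j$, let $\hat m(i,j)$ be the height of the most recent common ancestor of $\{i\}$ and $\{j\}$ in the output tree. Let $b$ be the minimum of $h(v)-h(\mathrm{Pa}_v)$ over non-root vertices.

**Lemma 1.** *Under A1 and A2, $m(u,v)=\alpha(u,v)$ for all $u,v\in\mathcal V$.*

**Theorem 1** ([7, Theorem 1]). *Assume A1 and A2. Let $z_1,\dots,z_n\in\mathcal Z$, and let $\hat\alpha$ be any real symmetric input to algorithm 1. If*

$$M:=\max_{i\ne j}|\alpha(z_i,z_j)-\hat\alpha(i,j)|<b/2,$$

*then*

$$\max_{i\ne j}|m(z_i,z_j)-\hat m(i,j)|\le M.$$

The proofs are in appendix A.1. Repeated labels, labels at internal vertices, non-binary trees and ties need no separate treatment.

### 3.2 One estimate controls the error with and without PCA

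The remaining assumptions are also those of [7]. The tree and the laws of $Z_1$ and $\mathbf E_{11}$ are fixed as $n$ and $p$ vary.

**A3** (Mixing). For all $u,v\in\mathcal Z$, the sequence $(X_k(u),X_k(v))_{k\ge1}$ is $\varphi$-mixing, with $\sum_{l\ge1}\varphi(l)^{1/2}<\infty$.

**A4** (Moments). For some $q\ge2$, both $\sup_k\max_{v\in\mathcal Z}\mathbb E|X_k(v)|^{2q}$ and $\mathbb E|\mathbf E_{11}|^{2q}$ are finite.

**A5** (Noise scale). The spectral norms $\|\mathbf S(v)\|_{\rm op}$, $v\in\mathcal Z$, are bounded uniformly in $p$.

**A6** (Rank). The PCA dimension $r$ is the rank of $K=(\alpha(u,v))_{u,v\in\mathcal Z}$.

Let $\kappa$ be the smallest positive eigenvalue of $K$. We write $\xi_{n,p}\in O_{\mathbb P}(a_{n,p})$ when the family $\xi_{n,p}/a_{n,p}$ is tight.

**Theorem 2.** *Under A3–A5,*

$$\max_{i\ne j}|\alpha(Z_i,Z_j)-\hat\alpha_{\rm data}(i,j)|\in O_{\mathbb P}\!\left(\frac{n^{1/q}}{\sqrt p}\right).\tag{1}$$

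*If A6 also holds, then*

$$\max_{i,j}|\alpha(Z_i,Z_j)-\hat\alpha_{\rm pca}(i,j)|\in O_{\mathbb P}\!\left(\frac1\kappa\Big(\frac{n^{1/q}}{\sqrt p}+\frac1n\Big)\right).\tag{2}$$

The proof is in appendix A.2.

The corresponding rates in [7, Theorem 2] are $n^{2/q}/\sqrt p$ and $\sqrt{nr/p}+\sqrt{r/n}$. The second treats $\kappa$ as a constant. It is derived from [12, Theorem 1], whose constants depend on the smallest positive eigenvalue of the kernel, and that eigenvalue lies between $\kappa\min_{v\in\mathcal Z}\mathbb P(Z_1=v)$ and $\kappa$. In (2) this dependence is displayed.

Since $q\ge2$ and $r\ge1$, the bounds (1) and (2) imply both original rates. Moreover, (2) does not need the independent coordinates or the isotropic noise assumed in [7]. It also improves with $q$, as asked in [7, section 3.2].

### 3.3 Interpretation

Suppose that $b$ is bounded away from zero. By theorem 1, the merge distortion then obeys (1) or (2), according to the input, whenever the relevant rate tends to zero.

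In this regime $\kappa$ is automatically bounded away from zero if the root is not in $\mathcal Z$. To see this, let $\mathbf 1_w\in\mathbb R^{\mathcal Z}$ indicate the vertices with ancestor $w$. Lemma 1 gives

$$K=h(\text{root})\mathbf 1\mathbf 1^\top+\sum_{w\ne\text{root}}\big(h(w)-h(\mathrm{Pa}_w)\big)\mathbf 1_w\mathbf 1_w^\top\ \succeq\ b\sum_{w\in\mathcal Z}\mathbf 1_w\mathbf 1_w^\top .$$

The last sum does not depend on $p$. It is positive definite because the vectors $\mathbf 1_w$, $w\in\mathcal Z$, form a triangular basis.

For $q=2$, the original bounds suggest that PCA relaxes the requirement $p\gg n^2$ to $p\gg n$. By (1), $p\gg n$ already suffices for the raw data.

## 4 Limitations and opportunities

The strict inequality in theorem 1 cannot be relaxed. Take three points, with true affinity $H$ for the pair $(1,2)$ and $H-b$ for the other two pairs. The input $\hat\alpha(1,2)=\hat\alpha(1,3)=H-b/2$, $\hat\alpha(2,3)=H-3b/2$ has $M=b/2$. If points 1 and 3 are merged first, then $\hat m(1,2)=H-b$, an error of $2M$.

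On the other hand, the proof uses only that $\hat\alpha(w,x)$ lies between $\hat\alpha(u,x)$ and $\hat\alpha(v,x)$. Theorem 1 therefore also holds for single, complete and weighted average linkage.

The improved exponent in (1) uses the fact that $\mathcal Z$ is fixed. The remark at the end of appendix A.2 recovers the original exponent uniformly in $|\mathcal Z|$. The bound (2) deteriorates if $\kappa\to0$ with $p$, and we do not claim that its dependence on $\kappa$ is optimal.

# Appendices

## A Proofs and supporting theoretical results

### A.1 Proof of Theorem 1

**Proof of lemma 1.** Let $w=u\wedge v$. By A1, $X_k(u)$ and $X_k(v)$ are conditionally independent given $X_k(w)$. By A1 and A2, $X_k$ is a martingale along each path away from the root, so both have conditional mean $X_k(w)$. Hence $\mathbb E[X_k(u)X_k(v)]=\mathbb E[X_k(w)^2]$. Averaging over $k$ gives $\alpha(u,v)=h(w)$. ∎

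**Proof of theorem 1.** Write $m_{ij}=m(z_i,z_j)$. We show that at every stage of the algorithm,

$$|\hat\alpha(u,v)-m_{ij}|\le M\quad\text{for all distinct current clusters }u,v\text{ and all }i\in u,\ j\in v.\tag{3}$$

This proves the theorem, because $\hat m(i,j)=\hat\alpha(u,v)$ for the clusters $u\ni i$ and $v\ni j$ whose merge first unites $i$ and $j$.

Initially (3) holds by lemma 1. Suppose it holds when $u$ and $v$ are chosen for merging. Let $x$ be any other current cluster, and take any $i\in u$, $j\in v$, $k\in x$. By (3) and the maximality of $\hat\alpha(u,v)$,

$$m_{ik}\le\hat\alpha(u,x)+M\le\hat\alpha(u,v)+M\le m_{ij}+2M<m_{ij}+b .$$

Both $z_i\wedge z_k$ and $z_i\wedge z_j$ lie on the path from the root to $z_i$, and each step along this path raises the height by at least $b$. So $z_i\wedge z_k$ comes no later on the path than $z_i\wedge z_j$. It is therefore an ancestor of $z_j$ as well as of $z_k$, which gives $m_{ik}\le m_{jk}$. Exchanging $(u,i)$ with $(v,j)$ gives the reverse inequality.

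Thus $\hat\alpha(u,x)$ and $\hat\alpha(v,x)$ are both within $M$ of the one number $m_{ik}=m_{jk}$, and so is their weighted average $\hat\alpha(u\cup v,x)$. No other affinity changes, so (3) holds after the merge. ∎

### A.2 Supporting material and proof for Theorem 2

Write $\|B\|_{\max}=\max_{i,j}|B_{ij}|$. We use Weyl's inequality: corresponding ordered eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference.

**Lemma 2.** *Let $A$ and $G$ be positive semidefinite $n\times n$ matrices with diagonal entries at most $g$. Suppose $A$ has rank $r\ge1$ and smallest positive eigenvalue $\lambda$. Let $P$ be the orthogonal projection onto the span of $r$ leading eigenvectors of $G$, and let $\eta=\max_i\sum_j|G_{ij}-A_{ij}|$. Then*

$$\|GP-A\|_{\max}\le\min\{2g,\ 12g\eta/\lambda\}.$$

**Proof.** Put $N=G-A$ and $D=GP-A$; both are symmetric. Since $0\preceq GP\preceq G$, all entries of $GP$ and $A$ are at most $g$ in modulus. This gives the bound $2g$, so we may assume $\eta\le\lambda/2$.

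The spectral norm of a symmetric matrix is at most its largest absolute row sum, so $\|N\|_{\rm op}\le\eta$. By Weyl's inequality, the $r$ leading eigenvalues of $G$ are at least $\lambda/2$ and the others are at most $\eta$. In particular,

$$\|D\|_{\rm op}\le\|N\|_{\rm op}+\|G-GP\|_{\rm op}\le2\eta .$$

Let $\Pi$ be the orthogonal projection onto the range of $A$. Then $\lambda\Pi\preceq A$ and $(\lambda/2)P\preceq G$, so the diagonal entries of $\Pi$ and $P$ are at most $\mu:=2g/\lambda$. These entries are the squared lengths of the columns. By Cauchy–Schwarz, for any matrix $B$,

$$\|QBQ'\|_{\max}\le\mu\|B\|_{\rm op}\qquad\text{for }Q,Q'\in\{P,\Pi\}.\tag{4}$$

Since $(I-\Pi)A=0$, we have $(I-\Pi)D=(I-\Pi)NP$. Using this identity and its transpose,

$$\begin{aligned}D&=(I-\Pi)D+\Pi D(I-\Pi)+\Pi D\Pi\\&=NP+(\Pi P)N-\Pi NP-\Pi(PN)\Pi+\Pi D\Pi .\end{aligned}$$

By (4) with $B=I$, the entries of $P$ and $\Pi P$ are at most $\mu$ in modulus. The first two terms therefore have max-norm at most $\mu\eta$ each. By (4), the last three have max-norms at most $\mu\eta$, $\mu\eta$ and $2\mu\eta$. The total is $6\mu\eta=12g\eta/\lambda$. ∎

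**Moment inequalities.** Write $\|\xi\|_s=(\mathbb E|\xi|^s)^{1/s}$. For centred random variables $\xi_k$ we use

$$\Big\|\sum_k\xi_k\Big\|_s\le C\Big(\sum_k\|\xi_k\|_s^2\Big)^{1/2}\tag{5}$$

in two classical cases.

- *Independent variables and $s\ge2$.* This is the Marcinkiewicz–Zygmund inequality $\|\sum_k\xi_k\|_s^2\le C_s\|\sum_k\xi_k^2\|_{s/2}$ [3], followed by the triangle inequality.
- *Variables mixing as in A3 and $s=2$.* Expand the square and apply Ibragimov's inequality $|\mathbb E\xi_k\xi_{k+l}|\le2\varphi(l)^{1/2}\|\xi_k\|_2\|\xi_{k+l}\|_2$ [9]. This gives (5) with $C^2=1+4\sum_l\varphi(l)^{1/2}$.

For any $L$ random variables, bounding the largest $s$th power by the sum of the $s$th powers gives

$$\mathbb E\max_{l\le L}|\xi_l|\le L^{1/s}\max_{l\le L}\|\xi_l\|_s .\tag{6}$$

**Proof of theorem 2.** The constants $C,c>0$ below do not depend on $n$ or $p$. Put

$$\delta=\frac{n^{1/q}}{\sqrt p},\qquad A_{ij}=\alpha(Z_i,Z_j),\qquad G_{ij}=\hat\alpha_{\rm data}(i,j),\qquad M=\max_{i\ne j}|G_{ij}-A_{ij}|.$$

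*Raw data.* Let

$$T=\max_{u,v\in\mathcal Z}\big|p^{-1}\langle\mathbf X(u),\mathbf X(v)\rangle-\alpha(u,v)\big|.$$

The products $X_k(u)X_k(v)$ are mixing by A3 and bounded in $L^2$ by A4. After centring them, (5) and (6) with $s=2$ give $\mathbb ET\le C/\sqrt p$.

For $i\ne j$, the contribution of the noise is

$$\langle\mathbf Y_i,\mathbf Y_j\rangle-\langle\mathbf X(Z_i),\mathbf X(Z_j)\rangle=\langle\mathbf S(Z_j)^\top\mathbf Y_i,\mathbf E_j\rangle+\langle\mathbf S(Z_i)^\top\mathbf X(Z_j),\mathbf E_i\rangle .$$

Each term on the right has the form $\langle\mathbf W,\mathbf E_l\rangle$, with $\mathbf W$ independent of $\mathbf E_l$. By A4, A5 and the inequality $\|x\|^{2q}\le p^{q-1}\sum_k|x_k|^{2q}$, we have $\mathbb E\|\mathbf W\|^{2q}\le Cp^q$. Applying (5) conditionally on $\mathbf W$ gives

$$\mathbb E|\langle\mathbf W,\mathbf E_l\rangle|^{2q}\le C\,\mathbb E\|\mathbf W\|^{2q}\le Cp^q .$$

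There are fewer than $n^2$ pairs $(i,j)$, so (6) with $s=2q$ yields $\mathbb EM\le\mathbb ET+C\delta\le C\delta$. Markov's inequality proves (1).

*Principal component scores.* By the singular value decomposition of the data matrix, $\hat\alpha_{\rm pca}(i,j)=(GP)_{ij}$, where $P$ projects onto $r$ leading eigenvectors of $G$. It remains to bound the three quantities in lemma 2.

Let $g$ be the largest diagonal entry of $A$ or $G$. Then $\eta\le nM+g$. By A4 and A5,

$$g\le C\big(1+T+\max_i p^{-1}\|\mathbf E_i\|^2\big).$$

Applying (5) and (6) with $s=q$ to the $n$ sums $\sum_k(\mathbf E_{ik}^2-1)$ gives $\mathbb Eg\le C(1+\delta)$.

Let $J\in\{0,1\}^{n\times\mathcal Z}$ have entries $J_{iv}=\mathbb 1\{Z_i=v\}$, so that $A=JKJ^\top$. The matrix $J^\top J$ is diagonal and contains the label counts. By the law of large numbers, $J^\top J\succeq cnI$ with probability tending to one as $n\to\infty$, and this event does not involve $p$. The positive eigenvalues of $A$ are those of $K^{1/2}J^\top JK^{1/2}$, which on this event dominates $cnK$. So on this event $A$ has rank $r$ and $\lambda\ge cn\kappa$, and lemma 2 gives

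$$\|GP-A\|_{\max}\le\frac{12g}{c\kappa}\Big(M+\frac gn\Big).$$

When $\delta\le1$ we have $g\in O_{\mathbb P}(1)$, so this proves (2) for large $n$. If $\delta>1$ or $n$ is bounded, use instead $\|GP-A\|_{\max}\le2g$, which holds whatever the rank of $A$. In those cases $1+\delta\le C(\delta+1/n)$. Since $\kappa\le\operatorname{tr}K\le C$, (2) follows again. ∎

**Remark.** In the proof of (1), only the bound on $T$ involves $|\mathcal Z|$. To remove this dependence, one can use, as in [7], the inequality

$$\mathbb E\Big|\sum_k\xi_k\Big|^q\le C(q,\varphi)\Big\{\sum_k\mathbb E|\xi_k|^q+\Big(\sum_k\mathbb E\xi_k^2\Big)^{q/2}\Big\}$$

for centred variables mixing as in A3 [11, Lemma 1.7]. Condition on the labels, restrict the maximum in $T$ to the at most $n^2$ observed pairs, and apply (6) with $s=q$. This gives $\mathbb EM\le Cn^{2/q}/\sqrt p$, with $C$ independent of $|\mathcal Z|$.
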